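# Limits of covariance matrix modification in the matrix ℓ∞ norm: growth exponents for the inverse, with applications to portfolio optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed support positive-definite (FSPD) modification of Cho et al. (2021) raises the smallest eigenvalue of a covariance matrix estimator at a small cost in the matrix $\ell_\infty$ norm. This bounds the spectral norm of the inverse. Their error bound for the minimum variance portfolio (MVP), however, involves the matrix $\ell_\infty$ norm of the inverse. We study how far any modification can reduce that norm. Consider $p\times p$ positive semidefinite matrices with absolute row sums at most one, and a fixed $\ell_\infty$ budget $0<t<1$. After adding $tI$, the worst-case norm of the inverse is $p^{\Theta(t)+o(1)}$, for an explicit $\Theta(t)\in(0,1/2)$. If $t$ is below an absolute constant, no symmetric modification within the budget has a smaller worst-case exponent, even if it changes the support. For the remaining $t$, none gains more than $2\times10^{-7}$ in the exponent. We also find the exact exponent for well-conditioned correlation matrices with equal positive correlations on a random regular graph of fixed degree. It stays positive until the budget suffices for diagonal dominance. Finally, for covariance matrices with bounded row sums and a fixed eigenvalue floor, we obtain an MVP perturbation bound with the best possible power of $p$.

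**Keywords** Diagonal loading · High-dimensional covariance matrix · Lower bound · Matrix $\ell_\infty$ norm · Minimum variance portfolio · Random regular graph

## 1 Introduction

Many multivariate procedures invert an estimated covariance matrix, and regularized estimators can be singular or indefinite. Choi et al. (2019) repair an estimator $\widehat\Sigma$ by the linear shrinkage $\Phi_{\mu,\alpha}(\widehat\Sigma)=\alpha\widehat\Sigma+(1-\alpha)\mu I$, chosen to have smallest eigenvalue $\epsilon$. Cho et al. (2021) show that this FSPD modification preserves the convergence rate in the matrix $\ell_\infty$ norm. If that rate is $\alpha_n$, they bound the error of the plug-in MVP weights by

$$p\|\widetilde w-w\|_\infty\le C\gamma_p\alpha_n\|\Sigma^{-1}\|_\infty^2\big(1+2\gamma_p\|\Sigma^{-1}\|_\infty\big),\tag{1}$$

where $\gamma_p$ is the largest eigenvalue of $\Sigma$. The bound requires their assumption (A2), that $\gamma_p\alpha_n\|\Sigma^{-1}\|_\infty^2\to0$.

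The two results use different norms of the inverse. The modification guarantees spectral norm at most $1/\epsilon$, which allows an $\ell_\infty$ norm as large as $\sqrt p/\epsilon$. The $\ell_\infty$ norm is handled by assumption, as it is in precision matrix estimation (Cai et al. 2011). It is natural to ask for a better modification, one that accepts a small $\ell_\infty$ bias and returns a matrix whose inverse has bounded row sums.

Earlier work mostly concerns the inverse of a given matrix. Its row sums are bounded under strict diagonal dominance with a fixed margin (Varah 1975), and for well-conditioned matrices with a band or suitable decay structure (Demko et al. 1984; Sun 2007). Tessera (2009) gives a symmetric operator on a tree that has bounded row sums and is invertible on $\ell_2$ but not on $\ell_\infty$. That operator is $I$ minus a Markov operator, so adding any positive multiple of $I$ repairs it. Daws and Horváth (2021) show that, in general Banach algebras, approximation by invertible elements need not come with uniform bounds on the inverses. We know of no earlier sharp exponent for covariance matrices with bounded row sums, and of no lower bound valid for all their modifications.

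In this paper, we show that the desired modification does not exist and determine what can be achieved. The answer is governed by

$$\Theta(t)=\frac12-\min_{\tau>0}\frac{\operatorname{arsinh}(\sqrt t\cosh\tau)}{2\tau},\qquad 0<t<1.\tag{2}$$

For positive semidefinite matrices with absolute row sums at most one, $\Theta(t)$ is the exact worst-case exponent after adding $tI$. This operation, called diagonal loading, is FSPD with $\mu=\infty$. Its exponent is optimal among all symmetric modifications of size $t$ when $t$ is small, and optimal to within $2\times10^{-7}$ for every $t\in(0,1)$.

The obstruction already occurs in simple sparse models. Give each variable correlation $0.15$ with its neighbors in a random $10$-regular graph. The eigenvalues lie in $[0.1-o(1),\,2.5]$. Yet, with probability tending to one, every invertible symmetric matrix within $\ell_\infty$ distance $0.2$ has an inverse of $\ell_\infty$ norm at least $p^{0.13}$.

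Section 2 formulates the problem and proves the upper bound. Section 3 proves the lower bounds. Section 4 applies both to the MVP, and Sect. 5 concludes.

## 2 FSPD and the matrix ℓ∞ norm of its inverse

### 2.1 Norm minimization

We write $\|\cdot\|_r$ for the vector $\ell_r$ norm and for the induced matrix norm, and $\gamma_1(\cdot)$ for the smallest eigenvalue. For symmetric $E$, Schur's test gives

$$\|E\|_r\le\|E\|_1=\|E\|_\infty,\qquad 1\le r\le\infty.\tag{3}$$

The constants $c,C>0$ never depend on $p$.

The best result available with budget $\delta\ge0$ is

$$K_\delta(\Sigma)=\inf\big\{\|M^{-1}\|_\infty:\ M=M^\top\text{ invertible},\ \|M-\Sigma\|_\infty\le\delta\big\}.$$

Neither positive definiteness nor a fixed support is required of $M$. A lower bound on $K_\delta(\Sigma)$ therefore applies to every symmetric estimator whose $\ell_\infty$ error is at most $\delta$, however it was computed.

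For $0\le\gamma<1$, let $\mathcal C_p(\gamma)$ be the class of symmetric $p\times p$ matrices with $\|\Sigma\|_\infty\le1$ and $\gamma_1(\Sigma)\ge\gamma$. Such a matrix has diagonal entries at least $\gamma$. Hence $\Sigma\in\mathcal C_p(\gamma)$ if and only if $\Sigma=\gamma I+(1-\gamma)B$ with $B\in\mathcal C_p(0)$. The triangle inequality gives

$$K_t(B)\le(1-\gamma)K_\delta(\Sigma)\le(1-\gamma)\|(\Sigma+\delta I)^{-1}\|_\infty=\|(B+tI)^{-1}\|_\infty,\qquad t=\frac{\gamma+\delta}{1-\gamma}.\tag{4}$$

If $t>1$, the right side is at most $1/(t-1)$. We study $0<t<1$.

### 2.2 The exponent

For $0\le\theta\le1/2$ and $a=e^{4\tau}\ge1$, define

$$\psi(\theta,a)=\frac{a^\theta+a^{1-\theta}-2\sqrt a}{(1+\sqrt a)^2}=\frac{\sinh^2((1-2\theta)\tau)}{\cosh^2\tau},\qquad\Psi(\theta)=\sup_{a\ge1}\psi(\theta,a).$$

For $a>1$, the function $\psi$ is less than one, and is convex and strictly decreasing in $\theta$. Thus $\Psi$ is convex, and $\Psi(1/2)=0$.

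**Lemma 1** *Let $0<t<1$.*

*(i) The minimum in (2) is attained at some $\tau_t$, and $0<\Theta(t)<1/2$. With $a_t=e^{4\tau_t}$, we have $\Psi(\Theta(t))=\psi(\Theta(t),a_t)=t$.*

*(ii) As $t\to0$, $a_t$ stays bounded and $\Theta(t)=\frac12-(c_0+o(1))\sqrt t$, where $c_0=\min_{\tau>0}\cosh\tau/(2\tau)\approx0.754$.*

*(iii) If $\theta=\Theta(t)-2\times10^{-7}$ is positive, then $\psi(\theta,a)>t$ for some integer $a\ge2$.*

**Proof** Let $f(\tau)=\operatorname{arsinh}(\sqrt t\cosh\tau)$. We have $f(\tau)/\tau\to\infty$ as $\tau\to0$, and $f(\tau)-\tau\to\frac12\log t<0$ as $\tau\to\infty$. So $f(\tau)/\tau$ attains a minimum $\vartheta=1-2\Theta(t)\in(0,1)$. The difference $\psi(\theta,e^{4\tau})-t$ has the sign of $(1-2\theta)\tau-f(\tau)$. This proves (i).

Since $\tau_t$ maximizes $\sinh(\vartheta\tau)/\cosh\tau$,

$$\tau_t\tanh\tau_t=\vartheta\tau_t\coth(\vartheta\tau_t)\in(1,\,1+\vartheta\tau_t].$$

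Hence $\tau_t>1.19$ always, and $\tau_t<4$ when $\vartheta\le1/2$. As $t\to0$ we have $\vartheta\le f(1)\to0$, and $f(\tau)\sim\sqrt t\cosh\tau$ uniformly on $[1,4]$. This proves (ii).

For (iii), let $a=e^{4\tau}$ be an integer nearest to $a_t>116.7$. Then $\tau>1.19$ and $|\tau-\tau_t|\le1/928$. With $u=\sqrt t\cosh\tau$, we have $f''=(1+t)u(1+u^2)^{-3/2}$, which is at most $0.77$ everywhere. Since $f(\tau_t)=\vartheta\tau_t$ and $f'(\tau_t)=\vartheta$,

$$\frac{f(\tau)}\tau\le\vartheta+\frac{0.385}{1.19\cdot928^2}<\vartheta+4\times10^{-7}=1-2\theta.\qquad\square$$

For example, $\Theta(10^{-4})\approx0.492$, $\Theta(0.01)\approx0.425$ and $\Theta(0.1)\approx0.274$.

### 2.3 The upper bound

The next lemma compares an $\ell_r$ form with a quadratic form, two coordinates at a time. This technique comes from the theory of symmetric Markov semigroups (see Liskevich and Perelmuter 1995). Here the factor $1+\Psi$ in the proof is what makes the comparison sharp.

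**Lemma 2** *Let $B\in\mathcal C_p(0)$, $0<\theta\le1/2$ and $r=1/(1-\theta)$. For all $x\in\mathbb R^p$ and $t>0$,*

$$\|(B+tI)x\|_r\ge(t-\Psi(\theta))\|x\|_r.$$

**Proof** Write $\Psi=\Psi(\theta)$, $m_i=|x_i|^r$ and $s_i=\operatorname{sgn}x_i$, so that $x_i=s_im_i^{1-\theta}$. Put $x_i^*=s_im_i^\theta$ and $u_i=s_im_i^{1/2}$. By homogeneity and the definition of $\Psi$,

$$g_{ij}:=m_i^\theta m_j^{1-\theta}+m_i^{1-\theta}m_j^\theta-2\sqrt{m_im_j}\in\big[0,\ \Psi(\sqrt{m_i}+\sqrt{m_j})^2\big].$$

Therefore $|g_{ij}-2\Psi\sqrt{m_im_j}|\le\Psi(m_i+m_j)$. Since $B$ is symmetric and $\|B\|_\infty\le1$,

$$x^{*\top}Bx-(1+\Psi)u^\top Bu=\frac12\sum_{i,j}b_{ij}s_is_j\big(g_{ij}-2\Psi\sqrt{m_im_j}\big)\ge-\Psi\|x\|_r^r.$$

As $u^\top Bu\ge0$, we get $x^{*\top}(B+tI)x\ge(t-\Psi)\|x\|_r^r$. Now apply Hölder's inequality, with $\|x^*\|_{1/\theta}=\|x\|_r^{r-1}$. $\square$

**Theorem 1** *For $p\ge8$, $B\in\mathcal C_p(0)$ and $0<t<1$,*

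$$\|(B+tI)^{-1}\|_\infty\le\frac{e\log p}{2t}\,p^{\Theta(t)}.$$

*In particular, let $\widehat\Sigma$ be any symmetric matrix, with smallest eigenvalue $\widehat\gamma_1$, and put $L=\|\widehat\Sigma-\widehat\gamma_1I\|_\infty$. If $\max(0,\widehat\gamma_1)<\epsilon<\min(L,\mu)$ and $\alpha^*=(\mu-\epsilon)/(\mu-\widehat\gamma_1)$, the FSPD estimator satisfies*

$$\|\Phi_{\mu,\alpha^*}(\widehat\Sigma)^{-1}\|_\infty\le\frac{e\log p}{2\epsilon}\,p^{\Theta(\epsilon/L)}.$$

**Proof** Take $\theta=\min\{1/2,\ \Theta(t)+1/\log p\}$ and $r=1/(1-\theta)$. Convexity, together with $\Psi(\Theta(t))=t$ and $\Psi(1/2)=0$, gives $t-\Psi(\theta)\ge2t/\log p$. Using Lemma 2,

$$\|(B+tI)^{-1}\|_r\le\frac{\log p}{2t},\qquad p^\theta\le e\,p^{\Theta(t)}.\tag{5}$$

Apply $\|x\|_1\le p^\theta\|x\|_r$ to each column of the inverse to obtain the first claim. For the second, write $\Phi_{\mu,\alpha^*}(\widehat\Sigma)=L\{B+(\epsilon/L)I\}$ with $B=\alpha^*(\widehat\Sigma-\widehat\gamma_1I)/L\in\mathcal C_p(0)$. $\square$

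## 3 Lower bounds for arbitrary modifications

Our lower bounds for arbitrary modifications rest on one idea. We find a matrix that is bounded below in $\ell_r$ on all vectors that are not spread over many coordinates, even after a few of its equations are discarded. By (3), every nearby symmetric matrix inherits this property. Some column of its inverse must then be spread out, and so has a large $\ell_1$ norm. This is a finite-dimensional counterpart of the stability of the semi-Fredholm index (Kato 1966).

### 3.1 A typical sparse correlation matrix

Fix $d\ge3$, put $a=d-1$, and let $A$ be the adjacency matrix of a uniformly random $d$-regular graph on $p$ vertices. Here $p\to\infty$ through even integers, and "w.h.p." means with probability tending to one. We use the following result.

**Theorem A** (Friedman 2008) *For every $\eta>0$, w.h.p. all eigenvalues of $A$ on $\mathbf 1^\perp$ have absolute value at most $2\sqrt a+\eta$.*

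Let $O=\{1,\dots,m\}$ with $m\ge1$ fixed, and let $V(F)$ be the set of endpoints of an edge set $F$. The next lemma is a variant of the standard small-set expansion estimate (see Hoory et al. 2006).

**Lemma 3** *For $0<\eta<1/2$ there is $c>0$ such that, w.h.p., every edge set $F$ with $|V(F)|\le cp$ satisfies $|V(F)\setminus O|\ge(1-\eta)|F|$.*

**Proof** We may work in the configuration model, which is simple with probability bounded away from zero. Given $k\le p/4$ vertices, pair their half-edges one at a time. There are at most $dk$ steps, and each creates an internal edge with conditional probability at most $2k/p$. So the probability that some set of $k\le cp$ vertices spans at least $(1+\eta/2)k$ edges is at most

$$\sum_{1\le k\le cp}\Big(\frac{ep}k\Big)^k2^{dk}\Big(\frac{2k}p\Big)^{(1+\eta/2)k}\le\sum_{1\le k\le cp}\big\{e2^{d+2}(k/p)^{\eta/2}\big\}^k.$$

For small $c$ this tends to zero by dominated convergence. Fix an integer $R\ge2m/\eta$. Exploring the balls of radius $R$ around $O$ takes boundedly many steps, so w.h.p. these balls are disjoint trees.

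It suffices to treat connected $F$. If $V(F)$ meets $O$ and $|V(F)|\le R$, then $F$ is a tree containing exactly one vertex of $O$, and $|V(F)\setminus O|=|F|$. In every other case,

$$|V(F)\setminus O|\ge(1-\eta/2)|V(F)|\ge\frac{1-\eta/2}{1+\eta/2}|F|\ge(1-\eta)|F|.\qquad\square$$

Define $B_A=(2\sqrt a\,I+A)/(1+\sqrt a)^2$, so that $\|B_A\|_\infty=1$. Expanders are known to be bounded below on sparse vectors in $\ell_1$ (Berinde et al. 2008) and in $\ell_r$ for $r<2$ (Guruswami et al. 2022). We need a version for the shifted matrix $B_A$, with rows deleted and with the exact constant. That constant reflects the $\ell_r$ spectrum of the regular tree, whose real endpoints are $\pm(a^\theta+a^{1-\theta})$ (Figà-Talamanca and Picardello 1983).

**Lemma 4** *Let $0<\theta<1/2$, $r=1/(1-\theta)$ and $t_1<\psi(\theta,a)$. There is $c>0$ such that, w.h.p., every $x$ with at most $cp$ nonzero entries satisfies $\|(B_Ax)_{O^c}\|_r\ge t_1\|x\|_r$.*

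**Proof** Choose $0<\eta<1/2$ with $\sqrt{2\eta}\le\psi(\theta,a)-t_1$. Let $F$ consist of the edges that meet the support of $x$. For small $c$, Lemma 3 applies to all subsets of $F$. Give the edge $uv$ the weight $|x_u|^r+|x_v|^r$. The total weight is $d\|x\|_r^r$.

We first orient most of $F$. Call an edge set independent if its edges can be assigned injectively to endpoints outside $O$. This defines a transversal matroid. By Lemma 3 and the defect form of Hall's theorem, each $F_0\subset F$ has rank at least $(1-\eta)|F_0|$. The greedy algorithm, run in order of decreasing weight, therefore rejects at most $\eta j$ of the first $j$ edges, for every $j$. Summation by parts shows that the rejected weight $W$ is at most $\eta d\|x\|_r^r$. For each retained edge, call the assigned endpoint a child of the other endpoint.

Next, form an infinite $d$-regular graph $T$ from the $p$ vertices and the retained edges. Give each old vertex new children until its degree is $d$, and give each new vertex $a$ new children. In $T$, every vertex has at most one parent, and the vertices of $O$ have none. A vertex has $a$ children if it has a parent, and $d$ children otherwise.

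Extend $x$ and $Ax$ by zero, and let $A_T$ be the adjacency operator of $T$. At an old vertex $v$, the vector $Ax-A_Tx$ is the sum of $x_u$ over the rejected edges $uv$. At a new child of $u$ it equals $-x_u$. A vertex in the support of $x$ has one new child for each of its rejected edges. Hence

$$\|Ax-A_Tx\|_r\le\{(d^{r-1}+1)W\}^{1/r}\le d\sqrt{2\eta}\,\|x\|_r.\tag{6}$$

Let $(Qf)_u$ be the average of $f$ over the children of $u$. Jensen's inequality gives $\|Qf\|_r\le a^{\theta-1}\|f_{O^c}\|_r$, where the complement is taken in $T$. Put $y=(2\sqrt a\,I+A_T)x$. For a child $v$ of $u$, we have $y_v=x_u+2\sqrt a\,x_v+a(Qx)_v$. Averaging over $v$ gives $Qy=(I+\sqrt a\,Q)^2x$. Thus

$$\|y_{O^c}\|_r\ge a^{1-\theta}(1-a^{\theta-1/2})^2\|x\|_r=(1+\sqrt a)^2\psi(\theta,a)\|x\|_r.$$

Combine this with (6) and $d\le(1+\sqrt a)^2$. $\square$

**Proposition 1** *Let $0<\theta<1/2$ and $0<t<\psi(\theta,a)$. There is $c>0$ such that the following holds w.h.p. For every symmetric $M$ with $\|M-B_A\|_\infty\le t$, and every $x$ with $Mx$ supported on $O$,*

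$$\|x\|_1\ge c\,p^\theta\|Mx\|_1.$$

*In particular, $K_t(B_A)\ge cp^\theta$.*

**Proof** Apply Lemma 4 with $t<t_1<\psi(\theta,a)$, and let $k=\lfloor cp\rfloor$ with the constant of that lemma. Write $x=x'+x''$, where $x'$ keeps the $k$ largest entries in absolute value. Then $\|x''\|_\infty\le\|x\|_1/k$, so $\|x''\|_r\le k^{-\theta}\|x\|_1$. By (3) and $\|M\|_\infty\le2$,

$$(t_1-t)\|x'\|_r\le\|(Mx')_{O^c}\|_r=\|(Mx'')_{O^c}\|_r\le2k^{-\theta}\|x\|_1.$$

Also $\|Mx\|_1\le2m\|x\|_\infty\le2m\|x'\|_r$. This proves the inequality. For the last claim, take $x=M^{-1}e_1$. $\square$

**Theorem 2** *Fix $1/d<\rho<1/(2\sqrt{d-1})$ and $0\le\delta<\rho d-1$. Let $\Sigma=I+\rho A$, and let $\theta_*\in(0,1/2)$ solve*

$$(d-1)^{\theta_*}+(d-1)^{1-\theta_*}=\frac{1+\delta}\rho.$$

*Then, in probability,*

$$\frac{\log K_\delta(\Sigma)}{\log p}\to\theta_*\qquad\text{and}\qquad\frac{\log\|(\Sigma+\delta I)^{-1}\|_\infty}{\log p}\to\theta_*.$$

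*The first limit is unchanged if the modification may also include an arbitrary symmetric matrix whose rank is bounded by a constant.*

**Proof** For the lower bound, let $0<\theta<\theta_*$, and let $M$ be symmetric with $\|M-\Sigma\|_\infty\le\delta$. Then

$$\Big\|\frac M{\rho(1+\sqrt a)^2}-B_A\Big\|_\infty\le\frac{(1+\delta)/\rho-2\sqrt a}{(1+\sqrt a)^2}=\psi(\theta_*,a)<\psi(\theta,a).$$

Suppose that $M+R$ is symmetric and invertible, with $\operatorname{rank}R<m$. There is a nonzero $b$ supported on $O$ with $R(M+R)^{-1}b=0$. The vector $x=(M+R)^{-1}b$ satisfies $Mx=b$. Proposition 1 gives $\|(M+R)^{-1}\|_\infty\ge cp^\theta$, w.h.p. simultaneously for all such $M$ and $R$.

For the upper bound, let $A_k$ count the nonbacktracking walks of length $k$, so that $\|A_k\|_\infty\le2a^k$. The relations $A_0=I$, $A_1=A$, $A_2=A^2-dI$ and $A_{k+1}=AA_k-aA_{k-1}$ for $k\ge2$ give the classical identity

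$$\sum_{k\ge0}u^kA_k=(1-u^2)(I-uA+au^2I)^{-1}.$$

Let $\Pi=I-\mathbf 1\mathbf 1^\top/p$ and $0<\eta<1/2-\theta_*$. For real $|z|\le2\sqrt a$, both zeros of $1-uz+au^2$ have modulus $a^{-1/2}$. By Theorem A, w.h.p. the right side restricted to $\mathbf 1^\perp$ is analytic, with bounded spectral norm, on $|u|\le a^{-1/2-\eta}$. Cauchy's estimate gives $\|A_k\Pi\|_2\le Ca^{k(1/2+\eta)}$.

At $u=-a^{\theta_*-1}$, we have $I-uA+au^2I=|u|(\Sigma+\delta I)/\rho$. Moreover, $\mathbf 1$ is an eigenvector of $\Sigma+\delta I$ with eigenvalue greater than one. Therefore

$$\|(\Sigma+\delta I)^{-1}\|_\infty\le1+C\sum_{k\ge0}a^{k(\theta_*-1)}\min\big\{a^k,\ \sqrt p\,a^{k(1/2+\eta)}\big\}\le C'p^{\theta_*+\eta},$$

where we split the sum at $k=\log_ap$. $\square$

By Theorem A, these matrices have bounded condition number w.h.p. For $\delta>\rho d-1$, the matrix $\Sigma+\delta I$ is diagonally dominant and its inverse has bounded row sums. Theorem 2 shows that no budget below this threshold suffices.

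Cho et al. (2021, Sect. 4.1) verify (A2) by bounding $\|\Sigma^{-1}\|_\infty$ by a constant on a class of sparse matrices. Any class with such a bound lies at distance at least $\rho d-1-o(1)$ from the typical matrix of Theorem 2.

### 3.2 The worst case

Regular graphs provide only integer values of $a$. To reach the real value $a_t$, we use layers whose sizes grow geometrically. The following inequality takes the place of Lemma 4.

**Lemma 5** *There is an absolute constant $\beta_0\in(1/2,1)$ with the following property. Let $\beta_0\le\beta<1$, $3/2\le r\le2$ and $\lambda=(1-\beta)^2/\beta$. Let $X_0,X_1,\dots$ be bounded real random variables with means $m_k$, all but finitely many of them identically zero. Let $m_{-1}$ be any real number, and put $Y_k=2X_k-\beta^{-1}m_{k-1}-\beta m_{k+1}$. Then*

$$\sum_{k\ge0}\mathbb E|Y_k|^r\ge\lambda^r\sum_{k\ge0}\mathbb E|X_k|^r.$$

**Proof** All constants in this proof are absolute. Define

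$$D(x,y)=|x|^r-|y|^r-r\operatorname{sgn}(y)|y|^{r-1}(x-y),\qquad\varphi_y(z)=z^2(|y|+|z|)^{r-2},$$

with $\varphi_y(0)=0$. Taylor's formula gives $D(y+z,y)=r(r-1)z^2\int_0^1(1-s)|y+sz|^{r-2}ds$. When $|y|+|z|=1$, the integral lies between $1/2$ and $\int_0^1|y+sz|^{-1/2}ds\le C$. By homogeneity,

$$D(x,y)\asymp\varphi_y(x-y)\asymp\varphi_x(x-y).\tag{7}$$

We also need a change-of-shift inequality, of a kind familiar from work on the $p$-Laplacian (Diening and Kreuzer 2008):

$$\varphi_y(z)\le C\{\varphi_x(z)+D(x,y)\}.\tag{8}$$

If $|x|\le2(|y|+|z|)$, then $\varphi_y(z)\le3\varphi_x(z)$. Otherwise $\varphi_y(z)\le|z|^r\le|x|^r\le CD(x,y)$ by (7). This proves (8).

We first treat the means. Put $y_k=\mathbb EY_k$, $\mu_k=-\lambda m_k$ and $\nu_k=(\mu_k-\beta\mu_{k+1})/(1-\beta)$. For $k\ge0$,

$$\nu_{k-1}=(1-\beta)y_k+\beta\nu_k,\qquad\mu_k=(1-\beta)\nu_k+\beta\mu_{k+1}.$$

Whenever $z=(1-\beta)x+\beta y$, we have $(1-\beta)|x|^r+\beta|y|^r-|z|^r\ge(1-\beta)D(x,z)$. Apply this to both recursions and sum over $k\ge0$. The result is

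$$\sum_{k\ge0}|y_k|^r\ge\sum_{k\ge0}\big(|\mu_k|^r+G_k\big),\qquad G_k=D(y_k,\nu_{k-1})+D(\nu_k,\mu_k).\tag{9}$$

Since $y_k-\nu_{k-1}=\beta(y_k-\nu_k)$, (7) gives $D(y_k,\nu_k)\le CD(y_k,\nu_{k-1})$. Two applications of (8) now yield $\varphi_{\mu_k}(z)\le C\{\varphi_{y_k}(z)+G_k\}$ for all $z$.

We next treat the fluctuations. Put $Z_k=Y_k-y_k$ and $\kappa=\lambda/2\le1$, so that $-\lambda X_k=\mu_k-\kappa Z_k$. Because $\varphi_y(\kappa z)\le\kappa\varphi_y(z)$ and $\mathbb EZ_k=0$,

$$\lambda^r\mathbb E|X_k|^r-|\mu_k|^r=\mathbb ED(\mu_k-\kappa Z_k,\mu_k)\le C\kappa\{\mathbb ED(Y_k,y_k)+G_k\}.$$

Here $\mathbb ED(Y_k,y_k)=\mathbb E|Y_k|^r-|y_k|^r$. Choose $\beta_0$ so close to one that $C\kappa\le1$. Summing over $k$ and using (9) proves the lemma. $\square$

**Theorem 3** *Fix $0\le\gamma<1$ and $\delta\ge0$ such that $t=(\gamma+\delta)/(1-\gamma)\in(0,1)$.*

*(a) $\displaystyle\sup_{\Sigma\in\mathcal C_p(\gamma)}\|(\Sigma+\delta I)^{-1}\|_\infty=p^{\Theta(t)+o(1)}$.*

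*(b) There is an absolute constant $t_0>0$ such that, if $t\le t_0$, then $\displaystyle\sup_{\Sigma\in\mathcal C_p(\gamma)}K_\delta(\Sigma)=p^{\Theta(t)+o(1)}$.*

*(c) For every $t\in(0,1)$ and all large even $p$, some $\Sigma\in\mathcal C_p(\gamma)$ with at most $C$ nonzero entries per row satisfies $K_\delta(\Sigma)\ge c\,p^{\Theta(t)-2\times10^{-7}}$.*

**Proof** The upper bounds follow from Theorem 1 and (4). By (4), it suffices to prove the lower bounds for $\gamma=0$ and $\delta=t$.

For (a) and (b), fix $0<\theta<\Theta(t)$ and set

$$a=a_t,\qquad h=\frac{(1+\sqrt a)^2}{\sqrt a},\qquad\beta=a^{\theta-1/2},\qquad\lambda=\frac{(1-\beta)^2}\beta=h\,\psi(\theta,a)>ht.$$

Fix an integer $N$ so large that $t'=(1+1/N)ht$ satisfies $t'+3/N<\lambda$. Take disjoint sets of coordinates $V_0,\dots,V_\ell$ of sizes $N_k=\lceil Na^k\rceil$, with $\ell$ as large as possible. Then $a^\ell\ge cp$. With $u_k=\mathbf 1_{V_k}/\sqrt{N_k}$, define

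$$H=2I-\sum_{k<\ell}(u_ku_{k+1}^\top+u_{k+1}u_k^\top),\qquad B=\frac H{(1+1/N)h}.$$

The $u_k$ are orthonormal, so $H$ is positive semidefinite. The absolute row sum of $H$ on $V_k$ is $2+\sqrt{N_{k+1}/N_k}+\sqrt{N_{k-1}/N_k}$, with the missing terms omitted at the two ends. Each ratio $N_{k+1}/N_k$ is within a factor $1+1/N$ of $a$. Hence $B\in\mathcal C_p(0)$. Budget $t$ for $B$ corresponds to budget $t'$ for $H$.

(a) Define $\xi>0$ by $2\cosh\xi=2+t'$. Since $t'<\lambda$, we have $e^\xi<1/\beta$. The vector $y=\sum_k\sinh((k+1)\xi)u_k$ satisfies $(H+t'I)y=\sinh((\ell+2)\xi)u_\ell$. Thus

$$\|(H+t'I)^{-1}\|_\infty\ge\frac{N^{-1/2}\sinh\xi}{\beta^{-\ell-2}(Na^\ell)^{-1/2}}=\beta^2\sinh(\xi)\,a^{\ell\theta}\ge cp^\theta.$$

Let $\theta\uparrow\Theta(t)$.

(b) By Lemma 1(ii), we can choose $t_0$ so that $\Theta(t)>1/3$ and $a_t^{\Theta(t)-1/2}>\beta_0$ for $t\le t_0$. For $\theta$ close to $\Theta(t)$, Lemma 5 then applies with $r=1/(1-\theta)$.

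Let $M$ be symmetric and invertible with $\|M-H\|_\infty\le t'$, and put $x=M^{-1}\mathbf 1_{V_0}$. For $k\le\ell$, let $X_k=N_k^{1/r}x_i$ with $i$ uniform on $V_k$, so that $\mathbb E|X_k|^r=\|x_{V_k}\|_r^r$. Set $X_k=0$ for $k>\ell$, and $m_{-1}=\beta N^{1/r}$. For $i\in V_k$,

$$N_k^{1/r}(Hx)_i=2X_k-\Big(\frac{N_k}{N_{k-1}}\Big)^{1/2-\theta}m_{k-1}-\Big(\frac{N_k}{N_{k+1}}\Big)^{1/2-\theta}m_{k+1},$$

again with the missing terms omitted at the ends. The two coefficients differ from $\beta^{-1}$ and $\beta$ by at most $2/N$ and $1/N$. Up to these errors, $Y_0,\dots,Y_\ell$ represent $Hx-\mathbf 1_{V_0}$ on the layers, with $m_{-1}$ accounting for $\mathbf 1_{V_0}$.

The only further term is $Y_{\ell+1}=-\beta^{-1}m_\ell$, and $|m_\ell|\le N_\ell^{-\theta}\|x\|_1$. Outside the layers, $Hx=2x$ and $2\ge\lambda$. Lemma 5 and Minkowski's inequality therefore give

$$\lambda\|x\|_r\le\|Hx-\mathbf 1_{V_0}\|_r+\frac3N\|x\|_r+2N_\ell^{-\theta}\|x\|_1.$$

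By (3), the first term on the right is $\|(H-M)x\|_r\le t'\|x\|_r$. Hence $\|x\|_1\ge cp^\theta\|x\|_r$. Finally, $\|x\|_r\ge\|x\|_\infty\ge1/\|M\|_\infty\ge c$ and $\|M^{-1}\|_\infty\ge\|x\|_1/N$. So $K_t(B)\ge cp^\theta$, and we let $\theta\uparrow\Theta(t)$.

(c) Put $\theta=\Theta(t)-2\times10^{-7}$. If $\theta\le0$, use $K_t(I)\ge1/2$. Otherwise take the integer $a$ of Lemma 1(iii), let $d=a+1$, and choose $\eta>0$ with $t+2\eta<\psi(\theta,a)$. By Theorem A, w.h.p. $B=(B_A+\eta I)/(1+\eta)$ belongs to $\mathcal C_p(0)$. Since $\|B-B_A\|_\infty\le2\eta$, Proposition 1 gives $K_t(B)\ge K_{t+2\eta}(B_A)\ge cp^\theta$ w.h.p. $\square$

The case $\delta=0$ of part (a) is a sharp quantitative form of the phenomenon found by Tessera (2009). Among positive definite matrices with $\|\Sigma\|_\infty\|\Sigma^{-1}\|_2\le\kappa$, for a fixed $\kappa>2$, the largest $\ell_\infty$ condition number is $p^{\Theta(1/(\kappa-1))+o(1)}$. For $\kappa<2$ it is bounded.

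## 4 Application to MVP

### 4.1 An error bound without (A2)

For positive definite $M$, the MVP weight is $w(M)=M^{-1}\mathbf 1/(\mathbf 1^\top M^{-1}\mathbf 1)$. Fix $0<\gamma<1/2$ and write $\Theta_\gamma=\Theta(\gamma/(1-\gamma))$. By Theorem 3(a), the worst case of the right side of (1) over $\mathcal C_p(\gamma)$ is $\alpha_np^{3\Theta_\gamma+o(1)}$. The next result reduces this exponent to $\Theta_\gamma$ and replaces (A2) by a logarithmic condition.

**Theorem 4** *Let $p\ge8$ and $\Sigma\in\mathcal C_p(\gamma)$. Every symmetric $\widetilde\Sigma$ with $\|\widetilde\Sigma-\Sigma\|_\infty\le\alpha_n\le\gamma/\log p$ satisfies*

$$p\|w(\widetilde\Sigma)-w(\Sigma)\|_\infty\le5\gamma^{-3}\alpha_n\,p^{\Theta_\gamma}\log^2p.$$

**Proof** Take $\theta$ as in (5) with $t=\gamma/(1-\gamma)$, and let $s=1/\theta$. By duality, $\|\Sigma^{-1}\|_s\le\log p/(2\gamma)$. By (3) and the Neumann series, $\|\widetilde\Sigma^{-1}\|_s\le\log p/\gamma$.

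Put $v=\Sigma^{-1}\mathbf 1$ and $\widetilde v=\widetilde\Sigma^{-1}\mathbf 1$. Since $\|\mathbf 1\|_s=p^\theta$ and $\widetilde v-v=\widetilde\Sigma^{-1}(\Sigma-\widetilde\Sigma)v$,

$$\|v\|_\infty\le\frac{p^\theta\log p}{2\gamma},\qquad\|\widetilde v-v\|_\infty\le\frac{\alpha_np^\theta\log^2p}{2\gamma^2}.$$

The eigenvalues of $\widetilde\Sigma$ lie in $[\gamma/2,2]$. So the averages $b=\mathbf 1^\top v/p$ and $\widetilde b=\mathbf 1^\top\widetilde v/p$ satisfy $b\ge1$, $\widetilde b\ge1/2$ and $|\widetilde b-b|\le2\alpha_n/\gamma^2$. It follows that

$$p\|w(\widetilde\Sigma)-w(\Sigma)\|_\infty=\Big\|\frac{\widetilde v}{\widetilde b}-\frac vb\Big\|_\infty\le\alpha_np^\theta\Big(\frac{\log^2p}{\gamma^2}+\frac{2\log p}{\gamma^3}\Big).$$

Now use $p^\theta\le ep^{\Theta_\gamma}$, $\gamma<1/2$ and $\log p>2$. $\square$

This improves (1) in the worst case over the class. For a particular $\Sigma$ whose inverse has bounded row sums, (1) remains the better bound.

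### 4.2 Sensitivity of the MVP allocation

Define the sensitivity of the allocation at $M$ by

$$\Lambda(M)=p\sup\Big\{\Big\|\frac d{dh}w(M+h\Delta)\Big|_{h=0}\Big\|_\infty:\ \Delta=\Delta^\top,\ \|\Delta\|_\infty\le1\Big\}.$$

Any bound $p\|w(M')-w(M)\|_\infty\le L\|M'-M\|_\infty$ valid for all symmetric $M'$ near $M$ must have $L\ge\Lambda(M)$.

**Theorem 5** *Let $p\to\infty$ through even integers.*

*(a) For fixed $0<\gamma<1/2$, $\sup_{\Sigma\in\mathcal C_p(\gamma)}\Lambda(\Sigma)=p^{\Theta_\gamma+o(1)}$. Thus the exponent in Theorem 4 cannot be lowered.*

*(b) In the setting of Theorem 2, let $0<\theta<\theta_*$. Then w.h.p. every positive definite $M$ with $\|M-\Sigma\|_\infty\le\delta$ has $\Lambda(M)\ge cp^\theta$.*

**Proof** Let $P=M^{-1}-M^{-1}\mathbf 1\mathbf 1^\top M^{-1}/(\mathbf 1^\top M^{-1}\mathbf 1)$. The derivative in the definition of $\Lambda$ equals $-P\Delta w(M)$. For $\|g\|_\infty\le1$, take $\Delta=(g\mathbf 1^\top+\mathbf 1g^\top)/(2p)$. Since $P\mathbf 1=0$ and $\mathbf 1^\top w(M)=1$, the derivative is $-Pg/(2p)$. Hence $\Lambda(M)\ge\|P\|_\infty/2$. Note also that $Pg=M^{-1}g$ whenever $\mathbf 1^\top M^{-1}g=0$.

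For (a), take $M=\Sigma_0\oplus\Sigma_0$ with $\Sigma_0\in\mathcal C_{p/2}(\gamma)$, and vectors $g=(g_0,-g_0)$. This gives $\|P\|_\infty\ge\|\Sigma_0^{-1}\|_\infty$. Theorem 3(a) yields the lower bound, and Theorem 4 yields the upper bound.

For (b), choose a nonzero $g$ supported on $O=\{1,2\}$ with $\mathbf 1^\top M^{-1}g=0$. Proposition 1, rescaled as in the proof of Theorem 2, gives $\|Pg\|_1\ge cp^\theta\|g\|_1$. Since $P$ is symmetric, $\|P\|_\infty\ge cp^\theta$. $\square$

In part (b), the true MVP is the equally weighted portfolio, and the true covariance matrix is sparse and well conditioned. Even so, no modification within the budget makes the allocation stable in the $\ell_\infty$ norm.

## 5 Conclusion

A small modification in the matrix $\ell_\infty$ norm always bounds the spectral norm of the inverse of a covariance matrix, but in general it cannot bound the $\ell_\infty$ norm. Diagonal loading, the simplest FSPD modification, already has the best exponent on the random regular model. It also has the best worst-case exponent over $\mathcal C_p(\gamma)$ when $t\le t_0$. The dependence of the portfolio bound of Cho et al. (2021) on $\|\Sigma^{-1}\|_\infty$ therefore cannot be removed by a better small modification. With only bounded row sums and an eigenvalue floor, the best replacement is the factor $p^{\Theta_\gamma+o(1)}$.

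Two limitations remain. We have not made $t_0$ explicit, and for $t>t_0$ the optimal exponent over all modifications is determined only to within $2\times10^{-7}$. Also, Theorem 5 concerns bounds in terms of the matrix $\ell_\infty$ error. It is not a minimax lower bound for estimating the weights from data.
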